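# Three Sign Changes: A Short Proof of the Cost of Shared Reconstruction in Multi-Domain Graph Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

A model pre-trained on several graphs must reconstruct attributes that each graph has mixed differently. Tong, Shan, Zhao, and He computed the exact price of this conflict for two node groups and one affine decoder, and this formula is the main theoretical result behind their method ReCoG. Their lower bound projects the outputs to a plane, parametrizes them by lengths and slopes, and multiplies two cone inequalities. We show that none of these steps is needed. The errors of a suitably balanced decoder alternate in sign at four points, so a better decoder would produce a quadratic polynomial with three roots. This proves the result in full, in every dimension and with the clipped loss. We also shorten the proof of their propagation and reconstruction stability theorem, using one scalar inequality and one invariant that is valid at any depth.

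## 1 Introduction

Message passing averages each node with its neighbors, and the contrast between node groups that survives depends on the graph. A decoder trained on one graph can compensate for the lost contrast. A decoder shared by several graphs has to compromise. Tong et al. [1] showed that, for two groups whose attributes form an angle $\vartheta$, the best compromise has worst-case cosine loss exactly

$$
1-\cos\Bigl(\tfrac12\arcsin(\chi\sin\vartheta)\Bigr),
$$

where $\chi$ is the relative spread of the contrasts. This result, titled *Cost of shared reconstruction*, supports the theoretical claim in their abstract and conclusion, and we treat it as their main theorem.

The existing proof, the only one we know, arrives at this formula twice. For the lower bound, it projects four outputs onto the attribute plane and confines them to cones on which slopes are defined. It then derives two inequalities in two unknown lengths and two unknown slopes, multiplies them, maximizes over the slopes, and converts the result to a ratio of sines. For the upper bound, it exhibits a decoder and checks by a separate tangent identity that the values agree. However, that decoder already carries a certificate of its own optimality: its errors alternate.

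Using this observation raises two issues. First, we want to obtain the decoder without knowing the formula in advance. Second, a competitor's outputs may leave the attribute plane, where angular errors have no sign. We address the first by balancing the angles of the two extreme graphs. We address the second by testing the competitor against the normal vector of the balanced decoder. The normal and the competitor are both affine in the contrast, so their inner product has degree at most two.

This note makes two contributions:

- We prove the exact cost of shared reconstruction by counting sign changes (Proposition 1). The formula is computed once, and the lower bound needs no further calculation.
- We give a shorter proof of the stability theorem of [1], for any number of layers (Theorem 2). It keeps their splitting of the perturbation but treats all terms by one inequality and all layers by one invariant.

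Neither proof invokes a result of [1].

## 2 Related Work

**Two-group models of graph convolution.** Baranwal et al. [2] study the effect of convolution on the separability of two classes, and Wu et al. [3] study oversmoothing in a two-class model. Tong et al. [1] turn to reconstruction across several graphs. Both statements below, apart from the extension to arbitrary depth, are theirs. So is the optimal decoder, which we only parametrize differently. Our contribution to Proposition 1 is the proof that this decoder is optimal.

**Alternation in minimax approximation.** That an alternating error certifies a best approximation goes back to Chebyshev and de la Vallée Poussin. For rational functions, one counts the zeros of the numerator of a difference [4, Chapter 24]. Damelin et al. [5] connect equioscillation with affine approximation of projective maps. We borrow the classical zero-counting idea and apply it directly to vector outputs, so that no slope or denominator has to be controlled.

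**Stability of normalized propagation.** Separating a change of weights from a change of degrees is standard for normalized Laplacians; see, for example, Le et al. [6]. Kenlay et al. [7] carry operator perturbations through a network by induction on its layers. Tong et al. [1] prove a size-independent bound from a matrix decomposition, two similarity arguments, and an entrywise estimate. We use the same splitting on scalars, together with the elementary inequality behind Schur's test [8], and follow it with an induction in the manner of [7].

## 3 Preliminaries

Vector norms are Euclidean. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

**Reconstruction loss.** Fix $\epsilon>0$. An output $\mathbf y$ with target $\mathbf x$, where $\|\mathbf x\|\le1$, incurs the clipped cosine loss

$$
\ell(\mathbf x,\mathbf y)=1-\frac{\mathbf x^\top\mathbf y}{\max(\|\mathbf y\|,\epsilon)}\ \ge 0. \tag{1}
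$$

**Two-group mixing.** In the setting of [1], each of $N$ graphs has two groups of equal size. Their attributes are unit vectors $\mathbf x_+,\mathbf x_-$ forming an angle $\vartheta\in(0,\pi)$, and they are encoded as $\boldsymbol\mu\pm\boldsymbol\nu$ with $\boldsymbol\nu\ne\mathbf0$. One aggregation step on graph $s$ gives weight $q_s$ to the other group. After two steps the representations are

$$
\boldsymbol\mu\pm t_s\boldsymbol\nu,\qquad t_s=(1-2q_s)^2>0.
$$

An affine decoder $D$ acts on them through the function $\mathbf Y(t)=D(\boldsymbol\mu+t\boldsymbol\nu)$, and its group losses are

$$
\ell_{s,\pm}(D)=\ell\bigl(\mathbf x_\pm,\mathbf Y(\pm t_s)\bigr).
$$

Because $\boldsymbol\nu\neq\mathbf0$, the possible $\mathbf Y$ are exactly the affine functions of $t$. We set

$$
a=\min_s t_s,\qquad b=\max_s t_s,\qquad \chi=\frac{b-a}{b+a},\qquad \delta_*=\tfrac12\arcsin(\chi\sin\vartheta).
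$$

**Propagation.** A symmetric nonnegative $n\times n$ matrix $\mathbf W$ has degrees $d_i=1+\sum_jW_{ij}$, and $\mathbf S=\operatorname{Norm}(\mathbf W)$ has entries $(\mathbf W+\mathbf I)_{ij}/\sqrt{d_id_j}$. A graph convolutional (GCN) layer multiplies the feature matrix on the left by $\mathbf S$, then applies an affine map, optionally followed by ReLU, to each row. A *model* consists of a Lipschitz map applied to each row, finitely many GCN layers, and an affine decoder. Its loss $\mathcal L(\mathbf S,\mathbf X)$ is the average of (1) over the nodes, with the attribute matrix $\mathbf X$ serving as input and target.

## 4 Method

The proof uses two objects.

**Balanced decoder.** Choose orthonormal vectors $\mathbf e_1,\mathbf e_2$ in the plane of $\mathbf x_\pm$ so that $\mathbf x_\pm$ has polar angle $\pm\vartheta/2$. As $c$ runs over $(0,\infty)$, the sum $\arctan(ca)+\arctan(cb)$ increases continuously from $0$ to $\pi$. Hence we can fix $c>0$ such that

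$$
\alpha=\arctan(ca),\qquad \beta=\arctan(cb),\qquad \alpha+\beta=\vartheta. \tag{2}
$$

The balanced decoder is

$$
\mathbf Y_*(t)=\epsilon(\mathbf e_1+ct\,\mathbf e_2).
$$

Its output has polar angle $\arctan(ct)$ and norm at least $\epsilon$.

**Moving normal.** Turning $\mathbf Y_*(t)/\epsilon$ counterclockwise by $\pi/2$ gives

$$
\mathbf w(t)=\mathbf e_2-ct\,\mathbf e_1,
$$

which is also affine in $t$.

## 5 Theoretical Analysis

We first prove the main result. We then state the stability theorem, whose proof is in Appendix A.

**Optimality from alternation.**

**Proposition 1 (Cost of shared reconstruction [1]).** *Any single graph can be decoded with zero loss by an affine map. Over affine decoders shared by all $N$ graphs,*

$$
\min_D\ \max_{s,\pm}\ \ell_{s,\pm}(D)=1-\cos\delta_* .
$$

*With equal weights on the graphs, every shared decoder has mean loss at least $(1-\cos\delta_*)/(2N)$.*

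*Proof. Upper bound.* By (2),

$$
\chi=\frac{\tan\beta-\tan\alpha}{\tan\beta+\tan\alpha}=\frac{\sin(\beta-\alpha)}{\sin\vartheta}.
$$

Since $0\le\beta-\alpha<\pi/2$, this gives $\beta-\alpha=2\delta_*$, so $\alpha=\vartheta/2-\delta_*$ and $\beta=\vartheta/2+\delta_*$. Every $\arctan(ct_s)$ lies in $[\alpha,\beta]$. Thus each output $\mathbf Y_*(\pm t_s)$ is within angle $\delta_*$ of its target and, being unclipped, has loss at most $1-\cos\delta_*$. For a single graph we have $a=b$, and this loss is zero.

*Lower bound.* Losses are nonnegative, so we may assume $a<b$. Suppose an affine $\mathbf Y$ has all losses below $1-\cos\delta_*$. By (1), each output $\mathbf y$ and its target $\mathbf x$ satisfy $\mathbf x^\top\mathbf y>\|\mathbf y\|\cos\delta_*$. So each output is nonzero and makes an angle less than $\delta_*$ with its target. At the four extreme contrasts, the values of $\alpha$ and $\beta$ give:

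| $t$ | $-b$ | $-a$ | $a$ | $b$ |
|---|:-:|:-:|:-:|:-:|
| Target | $\mathbf x_-$ | $\mathbf x_-$ | $\mathbf x_+$ | $\mathbf x_+$ |
| Signed angle from the target to $\mathbf Y_*(t)$ | $-\delta_*$ | $+\delta_*$ | $-\delta_*$ | $+\delta_*$ |
| Angle between the target and $\mathbf w(t)$ | $\frac\pi2-\delta_*$ | $\frac\pi2+\delta_*$ | $\frac\pi2-\delta_*$ | $\frac\pi2+\delta_*$ |

By the triangle inequality for angles, the angle between $\mathbf w(t)$ and $\mathbf Y(t)$ at these points is acute, obtuse, acute, obtuse. Hence $\mathbf w(t)^\top\mathbf Y(t)$ changes sign three times. This is impossible, because it is a polynomial in $t$ of degree at most two.

*Mean loss.* The mean is an average of $2N$ nonnegative group losses, one of which is at least $1-\cos\delta_*$. ∎

The competitor is never projected or written in coordinates, and the lengths of its outputs play no role because only signs are used. The two bounds agree automatically, since the lower bound is read off from the errors of the decoder that gives the upper bound.

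For example, take $\vartheta=\pi/2$, $a=1/4$, and $b=1$. Then $c=2$, and the outputs point along $(1,-2)$, $(1,-\frac12)$, $(1,\frac12)$, $(1,2)$. They fall alternately below and above their target directions $(1,-1)$ and $(1,1)$, each with cosine $3/\sqrt{10}$. The optimal loss is therefore $1-3/\sqrt{10}$.

**Stability from one inequality.** Let $\mathbf W,\mathbf W'$ be symmetric nonnegative weight matrices on the same $n$ nodes, with normalized operators $\mathbf S,\mathbf S'$. Let $\mathbf X,\mathbf X'$ be attribute matrices whose rows have norm at most one. Put

$$
\eta=\max_i\frac{\sum_j|W'_{ij}-W_{ij}|}{1+\sum_jW_{ij}},\qquad \delta_X=\frac{\|\mathbf X-\mathbf X'\|_F}{\sqrt n}.
$$

**Theorem 2 (Propagation and reconstruction stability; [1] for two layers).** *We have*

$$
\|\mathbf S-\mathbf S'\|_2\le2\min\{1,\eta\}. \tag{3}
$$

*For every fixed model there is a constant $\kappa$, depending only on the model and $\epsilon$, such that*

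$$
|\mathcal L(\mathbf S,\mathbf X)-\mathcal L(\mathbf S',\mathbf X')|\le\kappa\bigl(\delta_X+2\min\{1,\eta\}\bigr). \tag{4}
$$

The factor $2$ in (3) cannot be lowered. Joining two isolated nodes by an edge of weight $h$ gives $\eta=h$ and $\|\mathbf S-\mathbf S'\|_2=2h/(1+h)$.

The remaining theorem of [1], on readout error, already has a direct margin proof, which we do not try to simplify.

## 6 Conclusion

The cost of sharing an affine decoder across graphs is an instance of Chebyshev alternation. Balancing the two extreme graphs produces four equal errors of alternating sign, and improving all four would force a quadratic to have three roots. The accompanying stability theorem reduces to the inequality $2uv\le u^2+v^2$ and an induction along the network.

## A Supplementary Proofs

**Operator bound in Theorem 2.** For a symmetric nonnegative matrix $\mathbf M$, the inequality $2u_iu_j\le u_i^2+u_j^2$ gives

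$$
\sum_{i,j}M_{ij}u_iu_j\le\sum_iu_i^2\sum_jM_{ij}. \tag{5}
$$

Let $\mathbf A=\mathbf W+\mathbf I$ and $\mathbf B=\mathbf W'+\mathbf I$ have row sums $d_i$ and $d_i'$. All the operators are symmetric, so it suffices to bound their quadratic forms at a unit vector $\mathbf y$. Put $u_i=|y_i|/\sqrt{d_i}$ and $v_i=|y_i|/\sqrt{d_i'}$.

By (5), both $\sum A_{ij}u_iu_j$ and $\sum B_{ij}v_iv_j$ are at most $1$. Hence $\|\mathbf S\|_2,\|\mathbf S'\|_2\le1$, which gives the bound $2$.

Each ratio $d_i'/d_i$ is within $\eta$ of $1$, and so is the geometric mean of any two of them. Therefore $|u_iu_j-v_iv_j|\le\eta v_iv_j$, and

$$
\begin{aligned}
|\mathbf y^\top(\mathbf S-\mathbf S')\mathbf y|
&\le\sum_{i,j}|A_{ij}u_iu_j-B_{ij}v_iv_j|\\
&\le\sum_{i,j}|A_{ij}-B_{ij}|\,u_iu_j+\eta\sum_{i,j}B_{ij}v_iv_j\ \le\ 2\eta .
\end{aligned}
$$

The last step is (5) again, with $\sum_j|A_{ij}-B_{ij}|\le\eta d_i$. This proves (3). ∎

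**Loss bound in Theorem 2.** Write $\|\mathbf Z\|_{\rm rms}=\|\mathbf Z\|_F/\sqrt n$ and $\rho=\delta_X+\|\mathbf S-\mathbf S'\|_2$. Run the model on both inputs, and regard $\mathbf y\mapsto\mathbf y/\max(\|\mathbf y\|,\epsilon)$ as a final step. As noted in [1], this map projects $\mathbf y/\epsilon$ onto the unit ball, so it is Lipschitz. Every step is then either a propagation or a Lipschitz map applied to each row.

We claim that after each step the two feature matrices satisfy

$$
\|\mathbf Z\|_{\rm rms}\le C,\qquad \|\mathbf Z-\mathbf Z'\|_{\rm rms}\le C\rho,
$$

with $C$ depending only on the model and $\epsilon$. The inputs satisfy this with $C=1$. A $K$-Lipschitz row map $g$ replaces $C$ by $KC+\|g(\mathbf0)\|$. A propagation replaces $C$ by $2C$, because both operators have norm at most one and

$$
\mathbf S\mathbf Z-\mathbf S'\mathbf Z'=(\mathbf S-\mathbf S')\mathbf Z+\mathbf S'(\mathbf Z-\mathbf Z').
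$$

This proves the claim. After the final step the rows of $\mathbf Z$ have norm at most one, so Cauchy–Schwarz for the Frobenius inner product gives

$$
|\mathcal L(\mathbf S,\mathbf X)-\mathcal L(\mathbf S',\mathbf X')|
=\tfrac1n\bigl|\langle\mathbf X-\mathbf X',\mathbf Z\rangle+\langle\mathbf X',\mathbf Z-\mathbf Z'\rangle\bigr|
\le\delta_X+C\rho .
$$

Together with (3), this proves (4) with $\kappa=1+C$. ∎
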